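# A SHORT CONVERGENCE PROOF FOR FIXED POINT-POLICY ITERATION UNDER A SIGN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed point-policy iteration solves discretized Hamilton-Jacobi-Bellman (HJB) equations by taking one matrix splitting step per policy update. Huang, Forsyth and Labahn stated that it converges from any initial vector under certain M matrix, boundedness and norm conditions. Their argument also uses an unstated sign condition, which holds whenever the lagged part of the splitting is nonnegative. Under their conditions and this sign condition, we prove convergence by summing one telescoping inequality, which also gives a geometric rate. An example with two unknowns shows that the theorem is false if the sign condition is omitted.

**Key words.** HJB equation, fixed point-policy iteration, matrix splitting, M matrix, global convergence

**AMS subject classifications.** 65H10, 65M12, 93C20

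## 1. Introduction.

An implicit discretization of an HJB equation requires the solution of a nonlinear algebraic system at every timestep. Policy iteration reduces this system to a sequence of linear systems, but these are expensive for models with jumps or regime switching. Huang, Forsyth and Labahn [7] therefore split the matrix into a part $\mathcal A$ that is cheap to invert and a part $\mathcal B$ that is lagged by one iteration. Their main result [7, Theorem 3.4] asserts that this *fixed point-policy iteration* converges to the unique solution from any initial vector, even if the coefficients are discontinuous in the control. (All statement numbers and comments concerning [7] refer to the version of November 1, 2011.)

The proof in [7] simplifies and generalizes those in [6, 5], and it is the simplest earlier proof known to us. It iterates an inequality between successive increments, shows that each component of the iterates is bounded and increases up to a summable error, and then applies a separate proposition on the upper and lower limits of such sequences. We instead bound each increment, in absolute value, by the increase of a vector that is bounded above. Convergence follows by summation.

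One point about the hypotheses needs care. In passing from (3.10) to (3.12), the proof in [7] multiplies vector inequalities by the matrices $\mathcal A_k^{-1}\mathcal B_{k-1}$, where $k$ is the iteration index. This step needs those matrices to be nonnegative. They are nonnegative in both applications in [7], but the theorem does not list this hypothesis. We state it explicitly and add nothing else.

Our results are as follows.

- Under the conditions of [7] and the sign condition $\mathcal A_k^{-1}\mathcal B_{k-1}\ge0$, we give a short, self-contained proof of existence, uniqueness and convergence (Theorem 3.1). The initial vector is arbitrary, the compact control set may be infinite, and the coefficients may be discontinuous.
- Under the same assumptions, the proof yields a geometric rate and bounds the error by a multiple of the increment (Corollary 3.2). The constants depend on the discretization.
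- Without the sign condition, the iteration can cycle although every stated hypothesis of [7, Theorem 3.4] holds (Proposition 4.1). The literal statement therefore cannot be proved.

## 2. The Algebraic Equations and the Iteration.

### 2.1. Preliminaries.

Inequalities, suprema and absolute values are taken entry by entry. We write $\mathbf e=[1,\dots,1]'$, and $\|\cdot\|$ denotes the maximum norm or its induced matrix norm. An M matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse.

Let $Q=(Q_1,\dots,Q_N)\in Z^N$ be a vector of controls, $\mathbb A(Q)$ an $N\times N$ matrix, and $\mathcal C(Q)\in\mathbb R^N$. The problem is to solve

$$
H(V)=0,\qquad\text{where}\quad H(V)=\sup_{Q\in Z^N}\big\{-\mathbb A(Q)V+\mathcal C(Q)\big\}. \tag{2.1}
$$

**Assumption 2.1.** *The control set $Z$ is compact, and row $\ell$ of $\mathbb A(Q)$ and of $\mathcal C(Q)$ is a function of $Q_\ell$ alone.*

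The supremum need not be attained, so the setting of [7] includes limiting coefficients $\mathbb A^*(Q,V)$ and $\mathcal C^*(Q,V)$. Their $\ell$th rows are the limits of the $\ell$th rows of $\mathbb A$ and $\mathcal C$ along a sequence of controls tending to $Q_\ell$. This sequence, which may be constant, is chosen so that $-\mathbb A^*(Q,V)V+\mathcal C^*(Q,V)$ is the upper semicontinuous envelope, in $Q$, of the objective in (2.1). For finite $Z$ or continuous coefficients, the stars can be ignored.

The envelope has the same supremum $H(V)$ as the objective. By Assumption 2.1, some $Q$ attains this value in all rows at once. We call such a control *optimal at $V$*. Thus (2.1) says that $\mathbb A^*(Q,V)V=\mathcal C^*(Q,V)$ with $Q$ optimal at $V$, which is equation (2.9) of [7].

Let $Q$ be optimal at $X$. The affine map $Y\mapsto-\mathbb A^*(Q,X)Y+\mathcal C^*(Q,X)$ is a pointwise limit of maps occurring in the supremum (2.1), so it lies below $H$. It agrees with $H$ at $X$. Hence

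$$
H(Y)\ \ge\ H(X)-\mathbb A^*(Q,X)(Y-X)\qquad\text{for all }Y. \tag{2.2}
$$

### 2.2. Fixed Point-Policy Iteration.

Fix a splitting $\mathbb A^*(Q,V)=\mathcal A^*(Q,V)-\mathcal B^*(Q,V)$.

> **Algorithm 2.1** (Fixed Point-Policy Iteration [7]). Given $V^0\in\mathbb R^N$, for $k=0,1,2,\dots$:
>
> 1. Choose any $Q^k$ that is optimal at $V^k$. Let $\mathcal A_k,\mathcal B_k,\mathcal C_k$ be the values of $\mathcal A^*,\mathcal B^*,\mathcal C^*$ at $(Q^k,V^k)$.
> 2. Solve $\mathcal A_kV^{k+1}=\mathcal B_kV^k+\mathcal C_k$.

Write $d^k=V^{k+1}-V^k$. Subtracting $\mathcal A_kV^k$ from both sides in step 2 gives

$$
\mathcal A_kd^k=H(V^k). \tag{2.3}
$$

## 3. Convergence of the Iteration.

The first condition below restates [7, Condition 3.1]. The second is the sign condition.

**Condition 3.1.**

*(i) For all $Q,V$, both $\mathcal A^*(Q,V)$ and $\mathbb A^*(Q,V)$ are M matrices.*

*(ii) $\mathcal A^*$, $(\mathcal A^*)^{-1}$, $\mathcal B^*$ and $\mathcal C^*$ are bounded uniformly in $Q,V$.*

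*(iii) For some $C_1<1$ and all $k\ge0$,*

$$
\|\mathcal A_{k+1}^{-1}\mathcal B_k\|\le C_1\qquad\text{and}\qquad\|\mathcal A_k^{-1}\mathcal B_k\|\le C_1 .
$$

**Condition 3.2.** *For all $k\ge0$, $\ \mathcal A_{k+1}^{-1}\mathcal B_k\ge0$.*

**Remark 3.1** (Applications). Given (i), Condition 3.2 holds whenever $\mathcal B^*\ge0$. This covers both the withdrawal benefit problem and the regime switching problem of [7]; see Propositions 4.2(a) and 5.1(a) there.

**Theorem 3.1** (Convergence). *Suppose that Assumption 2.1 and Conditions 3.1 and 3.2 hold. Then (2.1) has exactly one solution $V$, and the iterates of Algorithm 2.1 converge to $V$, whatever the initial vector $V^0$.*

*Proof.* By (2.3) and (2.2),

$$
\mathcal A_{k+1}d^{k+1}=H(V^{k+1})\ \ge\ H(V^k)-(\mathcal A_k-\mathcal B_k)d^k=\mathcal B_kd^k. \tag{3.1}
$$

Let $m_k$ be the least nonnegative number with $d^k\ge-m_k\mathbf e$. Since $\mathcal A_{k+1}^{-1}\ge0$, and $\mathcal A_{k+1}^{-1}\mathcal B_k$ is nonnegative with row sums at most $C_1$, inequality (3.1) gives $d^{k+1}\ge-C_1m_k\mathbf e$. That is, $m_{k+1}\le C_1m_k$. Consequently

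$$
|d^k|\ \le\ d^k+2m_k\mathbf e\ \le\ W^{k+1}-W^k,\qquad\text{where}\quad W^k=V^k-\frac{2m_k}{1-C_1}\,\mathbf e. \tag{3.2}
$$

By (ii), we can choose $R\ge\|V^0\|$ with $\|\mathcal A_k^{-1}\mathcal C_k\|\le(1-C_1)R$ for all $k$. By (iii), $\|V^k\|\le R$ implies $\|V^{k+1}\|\le C_1R+(1-C_1)R=R$. Thus $W^k\le V^k\le R\mathbf e$ for all $k$, and summing (3.2) gives

$$
\sum_{k\ge0}|d^k|\ \le\ R\mathbf e-W^0 .
$$

Hence $V^k$ converges to some $V$. The map $H$ is Lipschitz by (2.2) and (ii), and the $\mathcal A_k$ are bounded, so $H(V)=\lim_k\mathcal A_kd^k=0$.

Finally, if $H(X)=H(Y)=0$ and $Q$ is optimal at $X$, then (2.2) reads $\mathbb A^*(Q,X)(Y-X)\ge0$. So $Y\ge X$ by (i), and $Y=X$ by symmetry. ∎

Summing (3.2) from an arbitrary index gives error estimates, which are not part of the theorem in [7].

**Corollary 3.2** (Error Bounds). *Under the hypotheses of Theorem 3.1, let $Q$ be optimal at the solution $V$, let $\alpha$ be a uniform bound for $\|\mathcal A^*\|$, and set*

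$$
K=N\Big(\alpha\,\|\mathbb A^*(Q,V)^{-1}\|+\frac{2}{1-C_1}\Big).
$$

*Then, for all $k\ge0$,*

$$
\|V-V^k\|\le K\|d^k\|\qquad\text{and}\qquad\|V-V^k\|\le K\,(1-1/K)^k\,\|d^0\|.
$$

*Proof.* Taking $X=V$ and $Y=V^k$ in (2.2), and using (2.3) and (i), we get $V-V^k\le\mathbb A^*(Q,V)^{-1}\mathcal A_kd^k$. Since $W^n\le V^n\to V$ and $m_k\le\|d^k\|$, summing (3.2) from $k$ onward gives

$$
\sum_{j\ge k}|d^j|\ \le\ V-W^k\ \le\ \frac KN\,\|d^k\|\,\mathbf e .
$$

Let $s_k=\sum_{j\ge k}\|d^j\|$. Adding the $N$ components shows that $s_k\le K\|d^k\|=K(s_k-s_{k+1})$, and hence $s_{k+1}\le(1-1/K)s_k$. Both claims follow from $\|V-V^k\|\le s_k$. ∎

**Remark 3.2** (Comparison with [7]). Inequality (3.1), the norm estimate behind the bound $R$, and the uniqueness argument are all found in [7]. Inequality (2.2) is a form of Lemma 2.1 there. The simplification lies in (3.2). It replaces the iterated estimate [7, (3.10)–(3.13)] and makes the result on almost increasing sequences [7, Proposition 3.1], which comes from [2], unnecessary. That result gives convergence alone, whereas (3.2) controls the increments from both sides and so gives a rate.

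**Remark 3.3** (Previous Work). The support inequality (2.2) underlies the interpretation of policy iteration as Newton's method [9]. Shifting an iterate by a multiple of its least increment to obtain increasing lower bounds is MacQueen's idea for value iteration [8]. The vector $W^k$ adapts it to the present scheme, with the shift doubled so as to control $|d^k|$. Bounding a step by the change in a bounded potential is the device familiar from Caristi's theorem [4]. Modified policy iteration for discounted problems was studied in [10], and geometric decay of one side of the residual is used to treat arbitrary initial vectors in [3] and [1, Section 2.5]. A fixed point-policy iteration for impulse control, outside the hypotheses of [7], is analyzed in [11]. Our proofs invoke none of these results.

## 4. Failure of Convergence without the Sign Condition.

### 4.1. A Problem with Two Unknowns.

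Take $N=2$ and $Z=\{0,1\}$. Only the first row depends on the control. With $q=Q_1$, let

$$
\mathcal A(q)=\begin{bmatrix}1&-2q\\0&1\end{bmatrix},\qquad
\mathcal B=\frac23\begin{bmatrix}-1&0\\1&0\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}-19\\0\end{bmatrix}, \tag{4.1}
$$

and let $\mathbb A(q)=\mathcal A(q)-\mathcal B$. Since $Z$ is finite, we omit the stars.

### 4.2. Verification of Condition 3.1 and of the Cycle.

**Proposition 4.1** (A Cycle). *Problem (4.1) satisfies Assumption 2.1 and Condition 3.1, with $C_1=2/3$ for every sequence of controls. From $V^0=[3,-22]'$, the iterates of Algorithm 2.1 have period three and do not converge.*

*Proof.* Assumption 2.1 is immediate. The matrix $\mathcal A(q)$ has nonpositive off-diagonal entries, as does

$$
\mathbb A(q)=\begin{bmatrix}5/3&-2q\\-2/3&1\end{bmatrix}.
$$

For $q\in\{0,1\}$, their inverses are

$$
\mathcal A(q)^{-1}=\begin{bmatrix}1&2q\\0&1\end{bmatrix}\ge0,\qquad
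\mathbb A(q)^{-1}=\frac{1}{5-4q}\begin{bmatrix}3&6q\\2&5\end{bmatrix}\ge0 .
$$

This proves (i), and (ii) holds because $Z$ is finite. As $\mathcal B$ is constant, both bounds in (iii) follow from

$$
\mathcal A(q)^{-1}\mathcal B=\frac23\begin{bmatrix}2q-1&0\\1&0\end{bmatrix},\qquad\|\mathcal A(q)^{-1}\mathcal B\|=\frac23 . \tag{4.2}
$$

At $V=[x,y]'$, the first row of the objective is $-\frac53x+2qy-19$. The algorithm must therefore choose $q=1$ when $y>0$ and $q=0$ when $y<0$. The next iterate is $\big[\frac23(2q-1)x-19,\ \frac23x\big]'$. Hence

$$
\begin{bmatrix}3\\-22\end{bmatrix}
\xrightarrow{\ q=0\ }
\begin{bmatrix}-21\\2\end{bmatrix}
\xrightarrow{\ q=1\ }
\begin{bmatrix}-33\\-14\end{bmatrix}
\xrightarrow{\ q=0\ }
\begin{bmatrix}3\\-22\end{bmatrix}.
$$

∎

**Remark 4.1.** The problem does have a solution, namely $[-57/5,-38/5]'$. The only hypothesis of Theorem 3.1 that fails is Condition 3.2, because the matrix (4.2) has a negative entry when $q=0$.

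## 5. Conclusion.

Under the hypotheses of [7] and the sign condition used in its proof, fixed point-policy iteration converges because its increments are dominated by the telescoping differences in (3.2). The same inequality gives a geometric rate and bounds the error in terms of the increment, with constants that depend on the discretization. The sign condition holds whenever the lagged matrix is nonnegative, and it cannot be deleted from the theorem.
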